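# Stochastic versus Deterministic Triggering in Nash Equilibrium Seeking: The Worst-Case Tradeoff for High-Dimensional Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that stochastic triggers reach a Nash equilibrium (NE) with less communication than deterministic ones. We prove a worst-case separation of this kind. We consider $N\ge4$ players on a broadcast channel, with $l$-Lipschitz partial gradients, a $\mu$-strongly monotone pseudo-gradient, and $\kappa=l/\mu\ge2$. Let $\Gamma$ be the average fraction of players that transmit in a time slot. For linear-span algorithms, in the worst case over games of all dimensions, the best exponential convergence rate of a deterministic event trigger is $\Theta(\Gamma/(\kappa\sqrt N))$. Periodic communication already attains this rate, and the bound holds even if the trigger monitors every player at no cost. For stochastic triggers, the best rate is $\min\{\Gamma,N^{-1/2}\}/\kappa$ up to a factor $O(\ln^3N)$. In particular, a stochastic law with $\Gamma=O(\ln^3N/\sqrt N)$ converges as fast as the best algorithm with full communication, up to a constant factor. This law applies to nonlinear constrained games in every dimension. The lower bounds need a dimension that grows with $N$, $\kappa$ and the accuracy.

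## 1 Introduction

Non-cooperative games model many systems in which self-interested devices share a resource, such as radio spectrum [1]. Each player's cost depends on the actions of the others, so a Nash equilibrium (NE) can be found only by exchanging information. The consensus-based and passivity-based algorithms of [2,3] exchange it continuously, which is expensive when energy or bandwidth is scarce.

Event-triggered mechanisms let each player decide when to transmit. Zhang et al. [4] obtained exact convergence to the NE with a deterministic trigger. Following work on consensus [5], Huo et al. [6] made the decision random. They proved exponential convergence and observed much lower communication rates in simulations. Chen et al. [7] combined such triggers with compression. Huo et al. left open the rigorous analysis of the tradeoff between communication rate and convergence rate. Behind it lies a more basic question. Can a stochastic trigger do something that no deterministic trigger can, however well designed?

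Existing complexity results do not answer this question. Recent work treats communication rounds [8] and bit rates [9]. Under the assumptions of [6], the extragradient method [10] uses $O(\kappa N^{3/2}\ln(1/\varepsilon))$ broadcasts to reach relative accuracy $\varepsilon$. Methods that sample players or coordinates have been studied in [11–14]. Specialized to these assumptions, their guarantees do not improve on the order $\kappa N^{3/2}$.

Randomization is known to help in finite-sum optimization [15] and in distributed counting [16], and random coordinate descent can beat cyclic coordinate descent [17]. In [15,17], however, the algorithm chooses a component without first inspecting all of them. An event trigger does inspect them, and this can change the answer. In smooth strongly convex minimization, the deterministic Gauss–Southwell rule has a guarantee at least as good as that of uniform random coordinate descent [18].

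We show that games behave differently. Our setting consists of the Lipschitz and strong monotonicity assumptions of [6], vector actions, a broadcast channel, and the linear-span model of Section 3. The contributions are as follows.

1) We prove that every deterministic event trigger needs $\Omega(\kappa N^{3/2}\ln(1/\varepsilon))$ broadcasts on some quadratic game of dimension $O(\kappa\sqrt N\ln(1/\varepsilon))$ per player. In the worst case it therefore saves at most a constant factor over periodic communication.

2) We construct a stochastic law that keeps the optimal order of convergence per slot while only a fraction $O(\ln^3N/\sqrt N)$ of the players transmit on average. It uses $O(\kappa N\ln^3N\ln(1/\varepsilon))$ broadcasts in expectation.

3) We determine the tradeoff in the worst case over all dimensions, up to a constant factor for deterministic triggers and up to $O(\ln^3N)$ for stochastic triggers.

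Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 proves the main results. Section 5 treats directed networks and protocols outside the span model, and Section 6 concludes.

*Notations:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. A profile $x\in\mathbb R^{Nd}$ has blocks $x_i\in\mathbb R^d$ with coordinates $x_{i,k}$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$.

## 2 Preliminaries

### 2.1 Game theory

Player $i\in\{1,\dots,N\}$ has a nonempty closed convex action set $\mathcal X_i\subseteq\mathbb R^d$ and a cost $f_i:\mathbb R^{Nd}\to\mathbb R$ that is convex and differentiable in $x_i$. Write $\mathcal X=\prod_i\mathcal X_i$ and $F_i=\nabla_{x_i}f_i$, and call $F=(F_1,\dots,F_N)$ the pseudo-gradient. A profile $x^*\in\mathcal X$ is an NE if no player can lower its cost unilaterally. Equivalently,
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal X. \tag{1}$$

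### 2.2 Graph theory

In a directed communication graph, a transmission reaches the out-neighbors of the sender. The diameter $D$ of a strongly connected graph is the largest directed distance between two nodes. A broadcast channel is the complete graph.

### 2.3 Projection operator

Let $\mathbb P_{\mathcal C}$ denote the projection onto a nonempty closed convex set $\mathcal C$.

**Lemma 1** ([19]). *(a) If $A$ is continuous and strongly monotone, exactly one $z\in\mathcal C$ satisfies $\langle A(z),z'-z\rangle\ge0$ for all $z'\in\mathcal C$. This condition is equivalent to $z=\mathbb P_{\mathcal C}(z-A(z))$.*

*(b) If $c^+=\mathbb P_{\mathcal C}(c-g)$, then for all $z\in\mathcal C$,*
$$2\langle g,c^+-z\rangle\le\|c-z\|^2-\|c^+-z\|^2-\|c^+-c\|^2. \tag{2}$$

## 3 Problem Formulation

Throughout, $N\ge4$ and the following conditions hold for all $x,y\in\mathbb R^{Nd}$.

**Assumption 1.** $\|F_i(x)-F_i(y)\|\le l\|x-y\|$ for every $i$.

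**Assumption 2.** $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$, where $\mu>0$.

We take $\kappa=l/\mu\ge2$, which costs at most a factor of two in $l$. The map $F$ is $L$-Lipschitz with $L=l\sqrt N$, and the NE exists and is unique by Lemma 1. The players know $N,l,\mu$ and a common initial profile, which we translate to $0\in\mathcal X$.

Time is divided into slots $t=0,1,\dots$. Let $\gamma_i(t)=1$ if player $i$ broadcasts in slot $t$, and $\gamma_i(t)=0$ otherwise. The number of broadcasts before slot $t$ is
$$B(t)=\sum_{s<t}\sum_{i=1}^N\gamma_i(s).$$
Thus $B(t)/(Nt)$ is the slotted version of the average communication rate of [6].

To cover all triggers at once, we use a linear-span model, as in [8,20]. Each player has a *public subspace* $V_i(t)$ and a *private subspace* $W_i(t)$ of $\mathbb R^d$, with $V_i(0)=\{0\}$. In slot $t$, player $i$ may evaluate $F_i$ anywhere on
$$Z_i(t)=\{z:\ z_i\in W_i(t),\ z_j\in V_j(t)\text{ for }j\ne i\}.$$
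Local computation is unlimited. That is, $W_i(t)$ is the smallest subspace that is invariant under $\mathbb P_{\mathcal X_i}$ and satisfies $F_i(Z_i(t))\subseteq W_i(t)$. A broadcast publishes the whole private subspace:
$$V_i(t+1)=\begin{cases}W_i(t),&\gamma_i(t)=1,\\ V_i(t),&\gamma_i(t)=0.\end{cases}$$
All these subspaces increase with $t$. The *observation* $\mathcal I(t)$ consists of the action sets and the restrictions of $F_i$ to $Z_i(s)$, for all players $i$ and all $s\le t$.

**Definition 1.** In each slot, an algorithm selects $\gamma(t)\in\{0,1\}^N$ and a profile $x(t)\in\prod_iW_i(t)$. It is *deterministic* if these are functions of $\mathcal I(t)$. It is *stochastic* if they may also depend on random variables that are independent of the game.

**Remark 1.** The trigger of each player may use everything that any player has observed, so silence, timing and central arbitration are all free. The only restriction is that actions are built from a player's own gradients, and estimates of $x_j$ from vectors sent by player $j$. Unconstrained consensus-based schemes with static or dynamic triggers, started from zero, have this form. For a Zeno-free continuous-time scheme, take the successive event instants as slots.

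**Definition 2.** A pair $(\Gamma,\rho)$ with $0<\Gamma\le1$ is *achievable* if there are an algorithm and a constant $C$ such that
$$\mathbb EB(t)\le N\Gamma t+C,\qquad \mathbb E\|x(t)-x^*\|^2\le Ce^{-\rho t}\|x^*\|^2$$
for every $t$, every $d$, and every game satisfying Assumptions 1 and 2. The suprema of the achievable $\rho$ over deterministic and stochastic algorithms are $\rho_{\rm det}(\Gamma)$ and $\rho_{\rm sto}(\Gamma)$.

Our goal is to determine these two functions.

## 4 Main Results

We first construct and analyze a stochastic law. We then show that no deterministic trigger can match it, and derive the tradeoff.

### 4.1 Proposed Stochastic Triggering Law

Set
$$\alpha=\frac1{4L},\qquad H=\max\{8,\lceil\log_2\sqrt N\rceil\},\qquad \beta=\frac1H,\qquad p_j=\min\Big\{1,\frac{36H^22^j}{\sqrt N}\Big\}.$$
Let $J$ be the smallest $j\ge0$ with $p_j=1$. Then
$$J=0\quad\text{or}\quad 2^J<\frac{\sqrt N}{18H^2},\qquad\text{and in both cases }J+2\le H. \tag{3}$$

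Suppose that each player holds a vector $u_i$. A *level-$j$ transmission* of $u$ takes one slot. Each player independently sets $\gamma_i=1$ with probability $p_j$, and in that case broadcasts $u_i$. Everyone then forms
$$Q_j(u)=(\gamma_iu_i/p_j)_{i=1}^N.$$
Given $u$, the error $\xi=Q_j(u)-u$ has independent zero-mean blocks, and
$$\mathbb E\|\xi\|^2=\Big(\frac1{p_j}-1\Big)\|u\|^2\le\frac{\sqrt N}{36H^22^j}\|u\|^2. \tag{4}$$

The routine $\mathcal A_j(c,\hat c)$ takes a private profile $c\in\mathcal X$, of which player $i$ holds $c_i$, and a public estimate $\hat c$. It returns a private profile $c^+\in\mathcal X$. At level zero it is an extragradient step:
$$w=\mathbb P_{\mathcal X}\big(c-\alpha F(\hat c)\big),\qquad c^+=\mathbb P_{\mathcal X}\big(c-\alpha F(\hat c+Q_0(w-c))\big). \tag{5}$$
For $1\le j\le J$ it is
$$c'=\mathcal A_{j-1}(c,\hat c),\qquad c''=\mathcal A_{j-1}\big(c',\hat c+Q_j(c'-c)\big),\qquad c^+=(1-\beta)c''+\beta c. \tag{6}$$

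An *epoch* starts from a publicly known $c$, computes $c^+=\mathcal A_J(c,c)$, and ends with a slot in which every player broadcasts $c_i^+$. The next epoch starts from $c^+$. The first epoch starts from $0$, and $x(t)$ is the starting point of the current epoch.

An epoch has $2^{J+1}$ slots. In each slot, a player evaluates its partial gradient once and sends at most one vector in $\mathbb R^d$. No arbiter is used.

**Remark 2.** Short increments are reported by few players and long increments by many. The firing probability depends only on the clock. Theorem 4 shows that dependence on the state could improve the worst-case tradeoff by at most $O(\ln^3N)$. The dyadic partial sums resemble those used in continual counting [21], and the last step of (6) is nested Lookahead averaging [22].

### 4.2 Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, in every dimension $d\ge1$, the algorithm (5)–(6) satisfies*
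$$\mathbb E\|x(t)-x^*\|^2\le2\exp\Big(-\frac{t}{24\kappa\sqrt N}\Big)\|x^*\|^2. \tag{7}$$
*Its expected average communication rate over each epoch is at most $18H^3/\sqrt N$.*

The proof needs two lemmas. The first shows that the correlation between an independent error and the gradient is governed by $l$ rather than $L$. It uses a leave-one-out argument of the kind found in algorithmic stability [23].

**Lemma 2.** *Let $\Phi:\mathbb R^{Nd}\to\mathbb R^{Nd}$ be monotone with $l$-Lipschitz blocks. Let $\xi$ take finitely many values and have independent zero-mean blocks.*

*(a) Fix a nonempty closed convex set $\mathcal C$, a point $c$, and $0<\tau\le1/(2l)$. Define $z(u)$ and $g(u)$ by*
$$z(u)=\mathbb P_{\mathcal C}(c-\tau g(u)),\qquad g(u)=\Phi(z(u)+u).$$
*Then $\mathbb E\langle g(\xi),\xi\rangle\le2l\,\mathbb E\|\xi\|^2$.*

*(b) For every fixed $w$,*
$$\mathbb E\langle\Phi(w+\xi),\xi\rangle\le l\,\mathbb E\|\xi\|^2,\qquad \mathbb E\|\Phi(w+\xi)-\Phi(w)\|^2\le8lL\,\mathbb E\|\xi\|^2.$$

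**Proof.** (a) Lemma 1(a), applied to $A(z)=z-c+\tau\Phi(z+u)$, shows that $z(u)$ is well defined. Take two arguments with difference $\Delta u$, and let $\Delta z$ and $\Delta g$ be the corresponding differences. The two variational inequalities give $\|\Delta z\|^2+\tau\langle\Delta g,\Delta z\rangle\le0$. Monotonicity gives $\langle\Delta g,\Delta z+\Delta u\rangle\ge0$. Hence
$$\|\Delta z\|^2\le\tau\langle\Delta g,\Delta u\rangle. \tag{8}$$
If $\Delta u$ is supported on block $i$, the right side is at most $\frac12(\|\Delta z\|+\|\Delta u\|)\|\Delta u\|$. Therefore $\|\Delta z\|\le\|\Delta u\|$ and $\|\Delta g_i\|\le2l\|\Delta u\|$.

Let $\xi^{(i)}$ be $\xi$ with block $i$ set to zero. It is independent of $\xi_i$, so
$$\mathbb E\langle g(\xi),\xi\rangle=\sum_i\mathbb E\langle g_i(\xi)-g_i(\xi^{(i)}),\xi_i\rangle\le2l\,\mathbb E\|\xi\|^2.$$

(b) The same identity with $\Phi(w+\cdot)$ in place of $g$ gives the first bound. For the second, apply (a) to $\Phi-\Phi(w)$ with $\mathcal C=\mathbb R^{Nd}$, $c=w$ and $\tau=1/L\le1/(2l)$. Then $z(0)=w$, $g(0)=0$ and $z(\xi)-w=-g(\xi)/L$. By (8) and (a),
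$$\mathbb E\|g(\xi)\|^2\le L\,\mathbb E\langle g(\xi),\xi\rangle\le2lL\,\mathbb E\|\xi\|^2.$$
Finally, $\|\Phi(w+\xi)-\Phi(w)\|\le\|g(\xi)\|+L\|z(\xi)-w\|=2\|g(\xi)\|$. ∎

Now fix a call $\mathcal A_j(c,\hat c)$ and put $\Phi(y)=F(y+\hat c-c)$. The call contains $2^j$ steps of the form (5). Write the second gradient used in the $s$th step as $\Phi(y_s)$, where $y_s+\hat c-c$ is its evaluation point. Define
$$\tau_j=\alpha\,2^j(1-\beta)^j,\qquad v=\mathbb E\Big[2^{-j}\sum_sy_s\Big],\qquad G(z)=2^{-j}\sum_s\langle\Phi(y_s),y_s-z\rangle.$$

**Lemma 3.** *Let $0\le j\le J$, $c\in\mathcal X$ and $\hat c\in\mathbb R^{Nd}$. Then $v\in\mathcal X$, and there is a random variable $R$ such that every realization satisfies*
$$2\tau_jG(z)\le\|c-z\|^2-\|c^+-z\|^2-R\qquad\text{for all }z\in\mathcal X, \tag{9}$$
*and*
$$\mathbb ER\ge\beta\big(\mathbb E\|c^+-c\|^2+\|v-c\|^2\big). \tag{10}$$

**Proof.** We use induction on $j$.

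*Level zero.* The only point is $y=w+\xi$, where $\xi=Q_0(w-c)-(w-c)$. Thus $v=w\in\mathcal X$. Apply (2) to the first projection in (5) with test point $c^+$, and to the second with test point $z$. Adding the two inequalities gives
$$\begin{aligned}2\alpha\langle\Phi(y),w-z\rangle\le{}&\|c-z\|^2-\|c^+-z\|^2-\|w-c\|^2-\|c^+-w\|^2\\&+2\alpha\langle\Phi(y)-\Phi(c),w-c^+\rangle.\end{aligned}$$
By Young's inequality, (9) holds with
$$R=\|w-c\|^2+\tfrac12\|c^+-w\|^2-2\alpha^2\|\Phi(y)-\Phi(c)\|^2-2\alpha\langle\Phi(y),\xi\rangle.$$
By (4), $l\,\mathbb E\|\xi\|^2\le\frac L8\|w-c\|^2$. Lemma 2(b) and the Lipschitz property then give
$$\mathbb E\|\Phi(y)-\Phi(c)\|^2\le4L^2\|w-c\|^2,\qquad \mathbb E\langle\Phi(y),\xi\rangle\le\tfrac L8\|w-c\|^2.$$
Hence $\mathbb ER\ge\frac7{16}\|w-c\|^2+\frac12\mathbb E\|c^+-w\|^2$. This proves (10), whose right side is at most $\frac38\|w-c\|^2+\frac14\mathbb E\|c^+-w\|^2$.

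*Induction step.* Put $\tau=\tau_{j-1}$ and $\xi=Q_j(c'-c)-(c'-c)$. Let $G_1,R_1,v_1$ belong to the first call in (6). Let $G_2,R_2,v_2$ belong to the second call, conditionally on the first call and on $\xi$.

The second call has the operator $\Phi(\cdot+\xi)$. If its points are $y_s'$, the corresponding points of the parent call are $y_s'+\xi$. Let $\bar y'$ be the average of the $y_s'$, and let $\bar g$ be the average of the $\Phi(y_s'+\xi)$. Then
$$G=\tfrac12\big(G_1+G_2+\langle\bar g,\xi\rangle\big),\qquad v=\tfrac12(v_1+\mathbb Ev_2)\in\mathcal X.$$
The averaging step in (6) satisfies
$$(1-\beta)\big(\|c-z\|^2-\|c''-z\|^2\big)=\|c-z\|^2-\|c^+-z\|^2-\tfrac{\beta}{1-\beta}\|c^+-c\|^2.$$
Add (9) for the two calls and multiply by $1-\beta$. Since $\tau_j=2(1-\beta)\tau$, we obtain (9) at level $j$ with
$$R=\beta\|c^+-c\|^2+(1-\beta)\big(R_1+R_2-2\tau\langle\bar g,\xi\rangle\big). \tag{11}$$

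The difficulty is that $\bar g$ depends on $\xi$ through the entire second call. We compare that call with an auxiliary point at which the error is magnified. Let $\theta=1+8H$, and define $z^\circ$ and $g^\circ$ by
$$z^\circ=\mathbb P_{\mathcal X}(c'-\tau g^\circ),\qquad g^\circ=\Phi(z^\circ+\theta\xi).$$
The algorithm never computes this point. Monotonicity between $y_s'+\xi$ and $z^\circ+\theta\xi$, averaged over $s$, gives
$$(\theta-1)\langle\bar g-g^\circ,\xi\rangle\le G_2(z^\circ)+\langle g^\circ,z^\circ-\bar y'\rangle.$$

Condition on the first call and on $\xi$, which fixes $z^\circ$ and $g^\circ$. By (9) and (10) for the second call, the conditional mean of $2\tau G_2(z^\circ)$ is at most $\|c'-z^\circ\|^2$. The conditional mean of $\bar y'$ is $v_2\in\mathcal X$, and (2) gives
$$2\tau\langle g^\circ,z^\circ-v_2\rangle\le\|v_2-c'\|^2-\|c'-z^\circ\|^2.$$
The terms containing $z^\circ$ cancel, and therefore
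$$2\tau\,\mathbb E\langle\bar g-g^\circ,\xi\rangle\le\tfrac\beta8\,\mathbb E\|v_2-c'\|^2. \tag{12}$$

Next, $\tau l\le2^j/(8\sqrt N)\le1/2$ by (3). Apply Lemma 2(a) to $\theta\xi$, conditionally on the first call. With (4) and $\theta\le9H$, this gives
$$2\tau\,\mathbb E\langle g^\circ,\xi\rangle\le4\tau l\theta\,\mathbb E\|\xi\|^2\le\tfrac\beta8\,\mathbb E\|c'-c\|^2. \tag{13}$$

Let $S=\|v_1-c\|^2+\mathbb E\|v_2-c'\|^2+\mathbb E\|c'-c\|^2$. The induction hypothesis gives $\mathbb E(R_1+R_2)\ge\beta S$. By (11)–(13) and $\beta\le1/8$,
$$\mathbb ER\ge\beta\,\mathbb E\|c^+-c\|^2+\tfrac{49}{64}\beta S.$$
Finally, $v-c=\frac12[(v_1-c)+\mathbb E(v_2-c')+\mathbb E(c'-c)]$, so $\|v-c\|^2\le\frac34S$. This proves (10). ∎

**Proof of Theorem 1.** Condition on the starting point $c$ of an epoch. Since $\hat c=c$, we have $\Phi=F$. Assumption 2, Jensen's inequality and (1) give
$$\mathbb EG(x^*)\ge\mu\|v-x^*\|^2+\langle F(x^*),v-x^*\rangle\ge\mu\|v-x^*\|^2.$$
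Moreover, $2\tau_J\mu\le2^J/(4\sqrt N)\le\beta$. For $J\ge1$ this follows from (3), and for $J=0$ from $H\le4\sqrt N$. Lemma 3 now yields
$$\begin{aligned}\mathbb E\|c^+-x^*\|^2&\le\|c-x^*\|^2-2\tau_J\mu\big(\|v-x^*\|^2+\|v-c\|^2\big)\\&\le(1-\tau_J\mu)\|c-x^*\|^2.\end{aligned}$$
By (3), $(1-\beta)^J\ge1/3$, so $\tau_J\mu\ge2^{J+1}/(24\kappa\sqrt N)$. Iterating over $\lfloor t/2^{J+1}\rfloor$ epochs and using $e^{\tau_J\mu}\le2$ proves (7).

An epoch contains $2^{J-j}$ transmissions of level $j$ and one full broadcast. The expected number of broadcasts per player is
$$1+\sum_{j=0}^J2^{J-j}p_j\le(J+2)\frac{36H^22^J}{\sqrt N}.$$
Dividing by $2^{J+1}$ and using $J+2\le H$ completes the proof. ∎

**Remark 3.** The proof of (7) remains valid, for every $N\ge4$, if we instead take $J=0$ and $p_0=1$. This choice is the deterministic extragradient method with full communication.

### 4.3 Analysis of Deterministic Triggers

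**Theorem 2.** *Let $B\ge0$ and $d=2+2\lfloor4B/N\rfloor$. For every deterministic algorithm in the sense of Definition 1, there is an unconstrained quadratic game of dimension $d$ that satisfies Assumptions 1 and 2, has $x^*\ne0$, and on which*
$$\|x(t)-x^*\|^2\ge\frac1{49}\exp\Big(-\frac{112B}{\kappa N^{3/2}}\Big)\|x^*\|^2\qquad\text{whenever }B(t)\le B. \tag{14}$$

The game is a chain of layers, as in classical lower bounds [20]. The idea of assigning the next link to the participants who are selected last comes from Woodworth and Srebro [15]. The new requirement is that the players who hold the link must be unable to discover this, since otherwise they would trigger at once.

Let $m\ge1$ with $4m\le N$, and take two disjoint teams of $2m$ players. For $1\le k\le d$, let $\mathcal T_k$ be the first team if $k$ is odd and the second team if $k$ is even. *Layer $k$* consists of the coordinates $x_{i,k}$ with $i\in\mathcal T_k$.

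For each layer, choose an ordered list $\pi_k(1),\dots,\pi_k(m)$ of distinct members of $\mathcal T_k$, called *decoys*. The other $m$ members form the set $\mathcal C_k$ of *carriers*. Put
$$u_{k,r}=x_{\pi_k(r),k},\qquad s_k=\sum_{i\in\mathcal C_k}x_{i,k},\qquad s_0=1,\qquad\omega=\frac{l}{5\sqrt m},$$
and define
$$F_{i,k}(x)=\mu x_{i,k}+\begin{cases}\omega(s_k-s_{k-1}),&i\in\mathcal C_k,\\[2pt] \omega\big(s_k-s_{k-1}+u_{k,r}+2\sum_{r'>r}u_{k,r'}\big),&i=\pi_k(r),\\[2pt] 0,&i\notin\mathcal T_k.\end{cases} \tag{15}$$
A decoy influences only itself and the decoys that precede it in its list. Let
$$q=\Big(1+\frac{5}{\kappa\sqrt m}\Big)^{-1},\qquad\text{so that}\qquad q\ge\frac27,\quad \ln\frac1q\le\frac5{\kappa\sqrt m}. \tag{16}$$

**Lemma 4.** *For every choice of the lists, (15) is the pseudo-gradient of a quadratic game satisfying Assumptions 1 and 2, with $x^*\neq0$. If $1\le n\le d/2$ and $x$ vanishes on all layers $k>n$, then $\|x-x^*\|^2\ge\frac14q^{2n}\|x^*\|^2$.*

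**Proof.** We have $F_i(x)=\Lambda_ix_i+h_i(x_{-i})$, where $\Lambda_i$ is diagonal and positive and $h_i$ is affine. So we may take $f_i=\frac12\langle x_i,\Lambda_ix_i\rangle+\langle x_i,h_i(x_{-i})\rangle$.

Let $M$ be the linear part of $F-\mu I$, obtained by setting $s_0=0$. Row $(i,k)$ of $M$ has norm at most $\omega\sqrt{6m}\le l/2$, and it is supported on layers $k-1$ and $k$. The nonzero rows of one player have indices $k$ of the same parity, so their supports are disjoint. Thus $F_i$ has Lipschitz constant at most $\mu+l/2\le l$.

For monotonicity, keep $s_0=0$ and put $a_k=\sum_ru_{k,r}$ and $b_k=s_k-s_{k-1}$. The triangular terms in (15) contribute exactly $a_k^2$, and $\sum_ks_kb_k=\frac12s_d^2+\frac12\sum_kb_k^2$. Hence
$$\langle x,Mx\rangle=\omega\sum_k\big(s_kb_k+a_kb_k+a_k^2\big)\ge\omega\sum_k\big(\tfrac12b_k^2+a_kb_k+a_k^2\big)\ge0.$$

Now return to $s_0=1$ and solve $F(x^*)=0$. The carrier equations give $s_k=q^k$ and $x^*_{i,k}=q^k/m$ for $i\in\mathcal C_k$. The decoy equations become
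$$\mu u_{k,r}+\omega\Big(u_{k,r}+2\sum_{r'>r}u_{k,r'}\Big)=\mu q^k/m.$$
Multiplying by $u_{k,r}$ and summing gives $\|u_k\|^2\le q^ka_k/m$, so $\|u_k\|\le q^k/\sqrt m$. The squared norm of layer $k$ of $x^*$ therefore lies between $q^{2k}/m$ and $2q^{2k}/m$. All coordinates of $x^*$ outside the layers vanish. Consequently
$$\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\frac12\,\frac{q^{2n}-q^{2d}}{1-q^{2d}}\ge\frac12\,\frac{q^{2n}}{1+q^{2n}}\ge\frac{q^{2n}}4.\qquad∎$$

Given the lists and a sequence of triggers, define the *frontier* $n(t)$ as follows. Set $n(0)=1$. Set $n(t+1)=n(t)+1$ if $n(t)<d$ and a carrier of layer $n(t)$ broadcasts in slot $t$. Otherwise set $n(t+1)=n(t)$. Let
$$E_i(n)=\operatorname{span}\{e_k:k\le n,\ i\in\mathcal T_k\}.$$

**Lemma 5.** *(a) $W_i(t)=E_i(n(t))$ for all $i$ and $t$.*

*(b) Let $n=n(t)$ and $0\le r\le m$. Suppose that the members of $\mathcal T_n$ who broadcast in slots $s<t$ with $n(s)=n$ are exactly $\pi_n(1),\dots,\pi_n(r)$. Then $\mathcal I(t)$ is determined by the past triggers, the lists $\pi_1,\dots,\pi_{n-1}$, and $\pi_n(1),\dots,\pi_n(r)$.*

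**Proof.** (a) Use induction on $t$, and write $n=n(t)$. We have $V_j(t)=E_j(n(s))$, where $s<t$ is the last slot in which $j$ broadcast, and $V_j(t)=\{0\}$ if there is no such slot.

Take $z_i\in E_i(n)$ and $z_j\in V_j(t)$ for $j\ne i$. Then $z$ vanishes beyond layer $n$. The only coordinate of $F_i(z)$ that could lie outside $E_i(n)$ is $F_{i,n+1}(z)=-\omega s_n(z)$, for $n<d$ and $i\in\mathcal T_{n+1}$. Such an $i$ is not in $\mathcal T_n$, and no carrier of layer $n$ has yet broadcast at frontier $n$. Hence $s_n(z)=0$, and $W_i(t)\subseteq E_i(n)$.

Conversely, $F_i(0)=-\omega e_1$ for $i\in\mathcal T_1$. For $2\le k\le n$, some $j\in\mathcal C_{k-1}$ has $e_{k-1}\in V_j(t)$. Let $z$ have $z_j=e_{k-1}$ as its only nonzero block. Then $F_i(z)-F_i(0)=-\omega e_k$ for $i\in\mathcal T_k$. This proves equality.

(b) The stated data determine the past frontiers, and hence all the subspaces. Since $Z_i(s)\subseteq Z_i(t)$ for $s\le t$, it suffices to consider $z\in Z_i(t)$. The coordinates $F_{i,k}(z)$ with $k<n$ involve only the lists $\pi_1,\dots,\pi_{n-1}$. Those with $k>n$ vanish, as does $F_{i,n}(z)$ for $i\notin\mathcal T_n$.

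Let $i\in\mathcal T_n$. In layer $n$, only the coordinates of $i$ and of $\pi_n(1),\dots,\pi_n(r)$ can be nonzero. If $i=\pi_n(r_0)$ with $r_0\le r$, then
$$F_{i,n}(z)=(\mu+\omega)z_{i,n}-\omega s_{n-1}(z)+2\omega\sum_{r_0<r'\le r}z_{\pi_n(r'),n}.$$
Otherwise
$$F_{i,n}(z)=(\mu+\omega)z_{i,n}-\omega s_{n-1}(z),$$
whether $i$ is a carrier or a later decoy. Neither expression depends on the unspecified entries of the lists. ∎

**Proof of Theorem 2.** Take $m=\lfloor N/4\rfloor$, so that $m\ge N/7$ and $m+1>N/4$. We build the lists while running the algorithm.

At the start of slot $t$, the lists $\pi_1,\dots,\pi_{n-1}$ are complete, and $\pi_n$ has $r\le m$ entries. We maintain the following properties for every completion of the lists:

- The past triggers are the same, and $n(t)=n$.
- The entries already in $\pi_n$ are exactly the members of $\mathcal T_n$ who have broadcast at frontier $n$.

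Initially $n=1$ and $r=0$. By Lemma 5(b), all completions produce the same $\mathcal I(t)$. Because the algorithm is deterministic, they produce the same $\gamma(t)$.

Append the new broadcasters from $\mathcal T_n$ to $\pi_n$, in any order, until none remain or the list is full. If none remain, the frontier stays at $n$. If one remains, it is a carrier in every completion, and the frontier moves to $n+1$, whose list is empty. In both cases the properties are preserved.

Stop if the frontier reaches $d$. The lists change only finitely often, so we can complete their final values arbitrarily. This gives one fixed game on which the algorithm follows the constructed run.

Each advance of the frontier requires at least $m+1$ broadcasts, and different advances use disjoint sets of slots. Hence $B(t)\le B$ implies $n(t)\le1+\lfloor4B/N\rfloor=d/2$. Lemmas 4 and 5(a) give
$$\|x(t)-x^*\|^2\ge\tfrac14q^{2+8B/N}\|x^*\|^2.$$
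By (16), $q^2/4\ge1/49$ and $\ln(1/q)\le14/(\kappa\sqrt N)$. This proves (14). ∎

**Remark 4.** For fixed lists, a randomly chosen member of $\mathcal T_k$ is a carrier with probability $1/2$. Randomization thus finds a useful transmitter that no observation can identify.

**Remark 5.** The asymmetry of (15) is essential. Suppose that the game is unconstrained and $F=\nabla\varphi$. Let the player with the largest $\|F_i\|$ take the step $-F_i/l$ and broadcast. This is the Gauss–Southwell rule [18], which Definition 1 permits. Each broadcast multiplies $\varphi-\min\varphi$ by at most $1-1/(\kappa N)$. So the exponent $3/2$ cannot occur in these potential games.

### 4.4 The Communication–Convergence Tradeoff

Stochastic triggers are limited both by the number of slots and by the number of broadcasts.

**Theorem 3.** *For every integer $T\ge0$ and every $B>0$, there is an unconstrained quadratic game satisfying Assumptions 1 and 2, of finite dimension depending on $T$ and $B$ and with $x^*\ne0$, with the following property. Every stochastic algorithm in the sense of Definition 1 with $\mathbb EB(T)\le B$ on this game satisfies*
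$$\mathbb E\|x(T)-x^*\|^2\ge\frac1{98}\exp\Big(-\min\Big\{\frac{28T}{\kappa\sqrt N},\frac{140B}{\kappa N}\Big\}\Big)\|x^*\|^2.$$

**Proof.** We give one game for each term and use the game whose term is smaller.

For the first term, take (15) with $m=\lfloor N/4\rfloor$, arbitrary lists, and $d=2T+2$. Every realization has $n(T)\le T+1$. By Lemmas 4 and 5(a), the relative squared error is at least $\frac14q^{2T+2}\ge\frac1{49}\exp(-28T/(\kappa\sqrt N))$.

For the second term, form $K=\lfloor N/4\rfloor$ disjoint groups of four players. Give each group its own copy of (15), with $m=1$ and $d=2+2\lfloor2B/K\rfloor$. Any remaining player has $F_i=\mu x_i$. By Markov's inequality, the expected number of groups that broadcast at most $2B/K$ times is at least $K/2$. The frontier of each such group is at most $d/2$. Each group accounts for $\|x^*\|^2/K$ of the squared norm of the NE, so
$$\mathbb E\|x(T)-x^*\|^2\ge\tfrac18q^{2+4B/K}\|x^*\|^2.$$
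Now use (16) with $m=1$, together with $K\ge N/7$. ∎

**Theorem 4.** *Let $N\ge4$, $\kappa\ge2$ and $0<\Gamma\le1$. In the model of Section 3,*
$$\frac{\Gamma}{48\kappa\sqrt N}\le\rho_{\rm det}(\Gamma)\le\frac{112\,\Gamma}{\kappa\sqrt N},$$
$$\frac1{48\kappa}\min\Big\{\frac{\Gamma}{18H^3},\frac1{\sqrt N}\Big\}\le\rho_{\rm sto}(\Gamma)\le\frac{140}{\kappa}\min\Big\{\Gamma,\frac1{\sqrt N}\Big\}.$$
*The lower estimate for $\rho_{\rm det}$ is attained by periodic communication.*

**Proof.** Suppose that $(\Gamma,\rho)$ is achievable with constant $C$. Apply Theorem 2 or Theorem 3 at time $T$ with $B=N\Gamma T+C$. Take logarithms, divide by $T$, and let $T\to\infty$. Since $C$ does not depend on the game, this gives the upper estimates.

Conversely, suppose that an algorithm achieves $(\Gamma_0,\rho_0)$. Run it in one out of every $\lceil\Gamma_0/\Gamma\rceil$ slots, and keep the channel idle otherwise. This achieves communication rate $\Gamma$ and convergence rate at least $\frac12\rho_0\min\{1,\Gamma/\Gamma_0\}$. Take $\rho_0=1/(24\kappa\sqrt N)$. Remark 3 gives $\Gamma_0=1$ for a deterministic algorithm, and Theorem 1 gives $\Gamma_0=\min\{1,18H^3/\sqrt N\}$ for a stochastic one. ∎

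**Remark 6.** Up to constants, a deterministic trigger pays for each reduction of the communication rate with a proportional loss of worst-case speed. A stochastic trigger keeps the full order of speed until $\Gamma$ is within $O(\ln^3N)$ of $N^{-1/2}$. For $\Gamma\le N^{-1/2}$, the ratio $\rho_{\rm sto}/\rho_{\rm det}$ is $\Omega(\sqrt N/\ln^3N)$ and $O(\sqrt N)$.

## 5 Extensions

### 5.1 Directed Networks

On a graph, we count every transmission to the out-neighbors as one event, including relays. Messages may have any length, and delay is not counted. Accuracy $\varepsilon$ means $\mathbb E\|x-x^*\|^2\le\varepsilon^2\|x^*\|^2$.

**Corollary 1.** *Let the graph be strongly connected with diameter $D$, and let $0<\varepsilon\le1/100$. Under Assumptions 1 and 2, in the worst case over all dimensions, the optimal number of events for deterministic span algorithms is $\Theta(\kappa N^{3/2}\ln(1/\varepsilon))$. A stochastic algorithm needs only $O(D\kappa N\ln^3N\ln(1/\varepsilon))$ events in expectation.*

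**Proof.** Any algorithm on the graph can be run on the broadcast channel with the same number of events. Theorem 2 with $B=\kappa N^{3/2}\ln(1/\varepsilon)/112$ gives a relative squared error of at least $\varepsilon/49>\varepsilon^2$. This proves the lower bound.

For the deterministic upper bound, fix a root. Implement each extragradient slot by collecting the messages along an in-tree and distributing them along an out-tree. This takes at most $2N$ events per slot, and Remark 3 applies.

For the stochastic bound, let the root draw the triggers and record the public estimates. A player's private variables depend only on its own data and these estimates, so it can postpone its computations until it is selected. The root sends each selected player the estimates it has missed, and the player returns its vector. This takes at most $2D$ events per broadcast, and Theorem 1 applies. ∎

The separation is therefore unbounded on every family of strongly connected graphs with $D=o(\sqrt N/\ln^3N)$.

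### 5.2 Protocols outside the Span Model

For local triggers, the span restriction can be removed if the gradients carry an arbitrarily small error.

A *general deterministic protocol* runs in slots $0,\dots,T$. In each slot, player $i$ makes at most $P$ adaptive gradient queries at arbitrary points. It then computes a trigger bit and a message, and in slot $T$ it outputs $x_i(T)$. All of these are Borel functions of its own answers and of the earlier broadcasts. An answer to a query $z$ is *$\delta$-accurate* if it lies within $\delta\|z\|$ of $F_i(z)$.

**Corollary 2.** *Fix $B,T,P$ and $\delta>0$. For all sufficiently large $d$ and every general deterministic protocol, there are an unconstrained quadratic game satisfying Assumptions 1 and 2, with $x^*\neq0$, and $\delta$-accurate answers for which either $B(T)>B$ or*
$$\|x(T)-x^*\|^2\ge\frac1{196}\exp\Big(-\frac{112B}{\kappa N^{3/2}}\Big)\|x^*\|^2.$$

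**Proof.** Write the game (15), with $m=\lfloor N/4\rfloor$ and dimension $d_0=2+2\lfloor4B/N\rfloor$, as $\mu I+\Psi$. Let $U=\operatorname{diag}(U_1,\dots,U_N)$, where each $U_i\in\mathbb R^{d\times d_0}$ has orthonormal columns. Then $F_i(z)=\mu z_i+U_i\Psi_i(U^Tz)$ defines a quadratic game satisfying both assumptions. Its NE is the image under $U$ of the original NE.

Let $\Pi_{i,t}$ be the coordinate projection onto the space $Z_i(t)$ of the original game. Answer a query $z$ by $\mu z_i+U_i\Psi_i(\Pi_{i,t}U^Tz)$. The error is at most $l\|(I-\Pi_{i,t})U^Tz\|$.

Draw the $U_i$ independently and uniformly. Fix the lists and a trigger history, and force the protocol to follow that history. By induction, each query or output $z$ of player $i$ in slot $t$ depends only on the columns of $U$ selected by $\Pi_{i,t}$. Indeed, its own answers use only these columns, and the columns used by an earlier sender became public when it broadcast. Here an output is regarded as a profile supported on block $i$.

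Given these columns, each remaining column of $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Markov's inequality, for any $\epsilon>0$, the bound
$$\|(I-\Pi_{i,t})U^Tz\|\le\epsilon\|z\| \tag{17}$$
fails with probability at most $d_0/((d-d_0)\epsilon^2)$. The numbers of lists, histories and queries are finite and independent of $d$. So for large $d$, some $U$ satisfies (17) throughout every forced run.

Let $\eta^2$, with $\eta>0$, be the factor multiplying $\|x^*\|^2$ in (14). Fix such a $U$ for $\epsilon=\min\{\delta/l,\eta/3\}$. The triggers are now deterministic functions of the observation $\mathcal I(t)$ of the original game. Choose the lists as in Theorem 2. The resulting run is one of the forced runs, so its answers are $\delta$-accurate.

If $B(T)\le B$, the frontier is at most $d_0/2$. Projecting onto the later layers, and using Lemma 4 and (17), gives
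$$\|x(T)-x^*\|\ge\eta\|x^*\|-\epsilon\|x(T)\|.$$
Hence $\|x(T)-x^*\|\ge\frac{\eta-\epsilon}{1+\epsilon}\|x^*\|\ge\frac\eta2\|x^*\|$. ∎

## 6 Conclusion and Future Work

We characterized the worst-case tradeoff between communication and convergence for span algorithms in high-dimensional strongly monotone games on a broadcast channel. Deterministic event triggers improve on periodic communication by at most a constant factor. Stochastic triggers save a factor $\sqrt N$, up to logarithms, while keeping the optimal order of convergence.

The comparison is asymptotic in $N$. The constants in Theorem 1 are not optimized, and they guarantee a saving only for very large populations. Open problems include closing the gap of $\ln^3N$, finding the optimal stochastic cost on each graph, and determining the tradeoff in fixed dimension. The last includes the scalar actions of [6], where Theorem 1 applies but our lower bounds do not.
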